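# Linear Complementarity Problems of the Ye–Pardalos Class Are Solvable in Õ(√n L) Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ye and Pardalos proved that a strictly feasible linear complementarity problem (LCP) with condition number $\gamma>0$ can be solved in $O(n^2L/\gamma)$ iterations. They deduced an $O(n^2L)$ bound for a class $\mathcal G$ that contains nonconvex problems. We lower the first bound to $O(nL/\min\{\gamma^{1/2},\gamma^{2/3}\})$ and the second to $O(\sqrt n\,L\log^2 n\log\log n)$. Up to logarithms, the classical iteration bound for positive semidefinite problems therefore holds on all of $\mathcal G$. The main tool is a nonlinear monotone map that replaces the gradient of the complementarity gap. All counts refer to exact real arithmetic.

## INTRODUCTION

Given an integer $n\times n$ matrix $M$ and an integer vector $q$, the LCP asks for $x,y\in R^n$ with

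$$y=Mx+q,\qquad x,y\ge 0,\qquad x^Ty=0.$$

Let $\Omega$ be the polyhedron defined by the linear constraints, and $\Omega^+$ the set of its points with all components positive. We suppose throughout that $\Omega^+\neq\emptyset$, and write $L$ for the input size.

For positive semidefinite $M$, the LCP can be solved in $O(\sqrt nL)$ interior-point iterations (Kojima, Mizuno, and Yoshise [11]). For a sufficient matrix with handicap $\kappa$, Kojima, Megiddo, Noma, and Yoshise [9] obtained $O((1+\kappa)\sqrt nL)$. Ma, Végh, and Vladu [12] recently showed that $O(n^{9/8}\sqrt{1+\kappa})$ iterations halve the gap, and E.-Nagy and Végh [5] replaced $\kappa$ by its best value under row scaling. These results require all principal minors of $M$ to be nonnegative. In another direction, Anagnostides et al. [1] gave an ellipsoid method for variational inequalities that have a Minty solution.

Ye and Pardalos [17] placed their hypotheses on the pair $(M,q)$. They defined a condition number $\gamma=\gamma(M,q)$ for the potential-reduction algorithm of Kojima, Megiddo, and Ye [10]. Their Theorem 1 amounts to a bound of $O(n^2L/\gamma)$ iterations, each of $O(n^3)$ operations. They also found a class $\mathcal G$ on which $\gamma\ge1$. It contains the positive semidefinite problems and some problems with negative principal minors. Ye later used potential reduction to approximate stationary points of general LCPs [15] and, with second-order steps, of quadratic programs [16]. We know of no earlier bound for $\mathcal G$ that is sublinear in $n$.

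We prove two results.

- If $\gamma>0$, then $O(nL/\min\{\gamma^{1/2},\gamma^{2/3}\})$ iterations suffice, each of $O(n^3+n^2\log(2+1/\gamma))$ operations (Theorem 1). Here, as in [17], the potential parameter is of order $n$.
- If $(M,q)\in\mathcal G$, then $O(\sqrt nL\log^2n\log\log n)$ iterations suffice, each of $O(n^3)$ operations (Theorem 2 and Corollary 1). On any other strictly feasible LCP, the same work yields a solution or a certificate that $(M,q)\notin\mathcal G$.

The exponent $2/3$ in the first result corresponds to the known $\epsilon^{-4/3}$ rate for stationary points of smooth functions. Birgin et al. [3] proved that rate for derivative evaluations, and Hinder [7] proved it for expected running time, using cutting planes. Our contribution there is a deterministic step for the LCP potential, with a guaranteed decrease independent of $n$.

On $\mathcal G$, the first result gives $O(nL)$. The second result, which is the principal one, rests on a different idea: each phase of the algorithm solves a *monotone* nonlinear problem over $\Omega$, whatever the matrix $M$.

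We count operations on real numbers, including roots and logarithms. As in [17], $L\ge n$ is taken large enough for two standard facts to hold. First, one linear program gives a starting point $z^0\in\Omega^+$ with components in $[2^{-L},2^L]$. Second, a feasible point with $x^Ty\le2^{-L}$ can be rounded to an exact solution in $O(n^3)$ operations [11]. The rounding passes to a vertex of $\Omega$ and needs no monotonicity.

## 1. THE POTENTIAL FUNCTION AND A THIRD-ORDER STEP

For any $z=(x,y)\in R^{2n}$, put $\bar z=(y,x)$ and $\Delta(z)=x^Ty$. Then

$$\Delta(z+z')=\Delta(z)+\bar z^Tz'+\Delta(z').$$

Products, quotients, and logarithms of vectors are componentwise, and $e$ is the vector of ones. The feasible directions form the subspace $S=\{(h,Mh):h\in R^n\}$.

Fix $\rho>n$. The potential function and its scaled slope are

$$\phi(z)=\rho\ln\Delta(z)-\sum_{i=1}^{2n}\ln z_i,\qquad
\sigma(z)=\max\{\nabla\phi(z)^Td:\ d\in S,\ \|d/z\|\le1\}.$$

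Thus $\sigma(z)$ is the length of the projected scaled gradient, denoted $\|p\|$ in [17].

We begin with a lemma on cubic polynomials. Its proof follows the principle, used in [4, 7], that a fast method either converges or exposes a point of much smaller value.

**LEMMA 1.** *Let $P(u)=g^Tu+\frac12u^THu+\frac16T[u,u,u]$ on $R^n$, where $H$ and $T$ are symmetric and $T[u,u,\cdot]$ can be evaluated in $O(n^2)$ operations. Let $\zeta,r>0$ and $c=10^{-5}$. In $O(n^3+n^2\log(2+r\|H\|/\zeta))$ operations one can find $u$ with $\|u\|\le r$ such that either*

(i) $P(u)\le-c\zeta r$, *or*

(ii) $|P(u)|\le\zeta r$ *and* $\|\nabla P(u)\|\le2\zeta$.

*Proof.* Put $\omega=\zeta/r$ and $\delta=\zeta r$. If $H+\omega I$ is not positive definite, symmetric elimination gives $u$ with $\|u\|=r$ and $u^THu\le-\delta$. One of $\pm u$ then satisfies (i).

Otherwise, let $A=H+2\omega I$ and $|u|=(u^TAu/\delta)^{1/2}$. Then $\|u\|\le r|u|$ and $|u^THu|\le\delta|u|^2$.

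To *test* a vector $u$ with $|u|\le1$, evaluate $P$ at $\pm u$ and $\pm u/2$, and stop if one of these points satisfies (i). Suppose that no test below stops the procedure. The odd part $P_o$ of $P$ then satisfies

$$|P_o(u)|\le\delta\left(c+\tfrac12|u|^2\right),\qquad |P_o(u/2)|\le\delta\left(c+\tfrac18|u|^2\right)$$

at every tested $u$. Since $3g^Tu=8P_o(u/2)-P_o(u)$ and $T[u,u,u]=8P_o(u)-16P_o(u/2)$, we obtain

$$|g^Tu|\le\delta\left(3c+\tfrac12|u|^2\right),\qquad |T[u,u,u]|\le7\delta,\qquad |P(u)|\le\delta(c+|u|^2).\tag{1}$$

To test a triple $v_1,v_2,v_3$ of nonzero vectors, test the eight vectors $\frac13\sum_j\pm v_j/|v_j|$. By polarization, and because $8\cdot27\cdot7/48<32$,

$$|T[v_1,v_2,v_3]|\le32\,\delta\,|v_1|\,|v_2|\,|v_3|.\tag{2}$$

If one of the vectors is zero, (2) needs no test.

Now iterate

$$u_0=0,\qquad u_{k+1}=-A^{-1}\left(g+\tfrac12T[u_k,u_k,\cdot]\right),\qquad f_k=u_{k+1}-u_k.$$

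We claim that $|f_k|\le2^{-k}/128$, and hence $|u_k|\le1/64$. If $u_1\ne0$, test $u_1/(128|u_1|)$. As $|g^Tu_1|=\delta|u_1|^2$, (1) gives $|f_0|=|u_1|\le1/128$. For $k\ge1$, test the triple in the identity

$$\delta|f_k|^2=-\tfrac12T[u_k+u_{k-1},f_{k-1},f_k].$$

By (2) and induction, $|f_k|\le16|u_k+u_{k-1}|\,|f_{k-1}|\le|f_{k-1}|/2$. This proves the claim.

Finally, $\nabla P(u_k)=-Af_k-2\omega u_k$. Here $2\omega\|u_k\|\le\zeta$, and $\|Af_k\|\le2^{-k}(\|A\|\delta)^{1/2}\le\zeta$ once $4^k\ge r\|A\|/\zeta$. Testing this $u_k$ gives (ii), by (1). After $A$ has been factored, each value of $k$ costs $O(n^2)$ operations. ∎

**PROPOSITION 1.** *There is an absolute constant $c_0>0$ with the following property. Given $z\in\Omega^+$ and $0<\zeta\le\rho$, one can find $z^+\in\Omega^+$ in $O(n^3+n^2\log(2+\rho/\zeta))$ operations such that either*

(a) $\phi(z^+)\le\phi(z)-c_0\min\{\zeta,\zeta^{4/3}\}$, *or*

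(b) $\phi(z^+)\le\phi(z)+\rho$ *and* $\sigma(z^+)\le50\zeta$.

*Proof.* We work in the $n$-dimensional Euclidean space $\{d/z:d\in S\}$, for which an orthonormal basis costs $O(n^3)$ operations. For $u$ in this space with $\|u\|\le\frac12$, set

$$z(u)=z(e+u),\quad \chi(u)=\sum_i\ln(1+u_i),\quad E=\exp(\chi/\rho),\quad D=\frac{\Delta(z(u))}{\Delta(z)},\quad \psi=\rho(D-E).$$

Then $\psi(0)=0$, and direct calculation gives

$$\phi(z(u))-\phi(z)=\rho\ln\left(1+\frac{\psi}{\rho E}\right)\le\frac\psi E,\qquad
D\,\nabla_u\phi(z(u))=\nabla\psi-\frac\psi\rho\nabla\chi.\tag{3}$$

On this ball, $|\chi|\le\sqrt{2n}$ and $\|\nabla\chi\|\le2\sqrt{2n}\le3\rho$. In particular $\frac15\le E\le5$. The derivatives of $\chi$ of orders two to four are bounded by absolute constants. Since $D$ is quadratic, the fourth derivative of $\psi$ along a unit direction is

$$-E\left(\chi''''+\frac{4\chi'\chi'''+3(\chi'')^2}{\rho}+\frac{6(\chi')^2\chi''}{\rho^2}+\frac{(\chi')^4}{\rho^3}\right).$$

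This is bounded by an absolute constant because $\rho>n$. Hence the cubic Taylor polynomial $P$ of $\psi$ at $0$ satisfies

$$|\psi-P|\le C\|u\|^4,\qquad\|\nabla\psi-\nabla P\|\le C\|u\|^3$$

with an absolute constant $C\ge1$. Its Hessian at $0$ has norm $O(\rho)$. Its cubic part is a polynomial in $\sum u_i$, $\sum u_i^2$, and $\sum u_i^3$, so the evaluation hypothesis of Lemma 1 holds.

Apply Lemma 1 with $r=(c\min\{1,\zeta\}/(2C))^{1/3}<1/20$, and put $z^+=z(u)$. Note that $Cr^3\le c\zeta/2$.

In case (i), $\psi\le-c\zeta r/2$. By (3), $\phi$ falls by at least $c\zeta r/10$, which gives (a).

In case (ii), $|\psi|\le2\zeta r\le\zeta/10$ and $\|\nabla\psi\|\le3\zeta$. Thus $D=E+\psi/\rho\ge1/10$. By (3), $\phi$ rises by at most $\rho/2$, and $\|\nabla_u\phi\|\le33\zeta$. Since $\|d/z\|\le\frac32\|d/z^+\|$ for every $d$, (b) follows. ∎

## 2. A SHARPER BOUND IN THE CONDITION NUMBER

The condition number of [17] is

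$$\gamma=\inf\{\sigma(z)^2:\ z\in\Omega^+,\ \Delta(z)\ge2^{-L},\ \phi(z)\le\Phi\}.$$

The level $\Phi$ is specified there only as $O(\rho L)$. We take it to be at least $\phi(z^0)+\rho$, which is of that order. We may assume $\Delta(z^0)>2^{-L}$, and then

$$\gamma\le\left\|\rho z^0\bar z^0/\Delta(z^0)-e\right\|^2\le2\rho^2.$$

**THEOREM 1.** *Let $\rho>n$ and $\rho=O(n)$. An LCP with $\Omega^+\ne\emptyset$ and $\gamma>0$ can be solved, without knowledge of $\gamma$, in*

$$O\left(\frac{nL}{\min\{\gamma^{1/2},\gamma^{2/3}\}}\right)$$

*iterations of $O(n^3+n^2\log(2+1/\gamma))$ operations each.*

*Proof.* Start with $z=z^0$ and $\zeta=\rho$, and apply Proposition 1 repeatedly. Stop if $\Delta(z^+)\le2^{-L}$. Otherwise, move to $z^+$ in case (a), and keep $z$ and halve $\zeta$ in case (b).

A halving can occur only if $\sqrt\gamma\le50\zeta$. Hence $\zeta\ge\sqrt\gamma/100$ throughout, and there are at most $\log_2(100\rho/\sqrt\gamma)=O(\rho/\sqrt\gamma)$ halvings. Each move lowers $\phi$ by at least a constant times $\min\{\gamma^{1/2},\gamma^{2/3}\}$. Initially $\phi=O(\rho L)$, and before termination $\phi\ge(\rho-n)\ln\Delta\ge-\rho L$. The bound follows. ∎

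The iteration bound of [17] is larger by a factor of order $n/\sqrt\gamma$ when $\gamma\ge1$, and of order $n/\gamma^{1/3}$ when $\gamma\le1$.

## 3. A MONOTONE SUBSTITUTE FOR THE GRADIENT

The gradient $\bar z$ of $\Delta$ is not a monotone map. We repair it with a logarithmic term. For $a\in\Omega^+$ and $K\ge2$, define on the positive orthant

$$F(z)=K\bar a+\bar w\,(e+\ell-\bar\ell),\qquad\text{where } w=a+z,\quad \ell=\ln(w/a).\tag{4}$$

In particular, $F(a)=(K+2)\bar a$.

**LEMMA 2.** *Let $z>0$, $d\in R^{2n}$, and $Q=d^TF'(z)d$.*

(i) *$Q\ge0$. Hence $F$ is monotone.*

(ii) *If $z+d>0$ and $R=F(z+d)-F(z)-F'(z)d$, then $\|(z+d)R\|_1\le2Q$.*

(iii) $z^TF(z)\ge(K+1)\bar a^Tz+2\Delta(z)$.

*Proof.* Put $u=d/w$. Then

$$F'(z)d=\bar d\,(e+\ell-\bar\ell)+\bar w(u-\bar u)=\bar d\,(\ell-\bar\ell)+\bar wu.$$

The terms $d_i\bar d_i(\ell_i-\bar\ell_i)$ cancel within each pair of indices $\{j,n+j\}$. Therefore $Q=\sum_iw_i\bar w_iu_i^2\ge0$, which is (i).

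For (ii), let $w^+=w+d$ and $\xi=(e+u)/(e+\bar u)$. Then

$$R=\bar w^+\ln\xi-\bar w(u-\bar u)=-\bar w^+(\xi-e-\ln\xi)\le0.$$

Since $\bar\xi_j=1/\xi_j$, the pair $\{j,n+j\}$ contributes to $\|w^+R\|_1$ the amount

$$w_j^+\bar w_j^+\left(\xi_j+\xi_j^{-1}-2\right)=w_j\bar w_j(u_j-\bar u_j)^2\le2w_j\bar w_j(u_j^2+\bar u_j^2).$$

Sum over the pairs and use $0<z+d\le w^+$.

For (iii), grouping by pairs gives

$$z^TF(z)=(K+1)\bar a^Tz+2\Delta(z)+\sum_{j=1}^na_j\bar a_j\left(\frac{z_j}{a_j}-\frac{\bar z_j}{\bar a_j}\right)(\ell_j-\bar\ell_j).$$

Each summand is nonnegative because $\ell_i=\ln(1+z_i/a_i)$. ∎

Part (ii) is a scaled Lipschitz condition of the kind used by Potra and Ye [14] and Andersen and Ye [2]. The rest of this section adapts their Newton analysis and the target-following scheme of Jansen et al. [8].

We shall use multipliers from

$$S^\perp=\{(M^T\pi,-\pi):\pi\in R^n\}.$$

For such a vector $\nu$, the value $\nu^Tz=-q^T\pi$ is the same for all $z\in\Omega$.

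**LEMMA 3.** *Let $z\in\Omega^+$, $\nu\in S^\perp$, $s=F(z)+\nu>0$, and $v=zs$. Let $t\in R^{2n}$ satisfy $\delta^2:=\sum_i(t_i-v_i)^2/v_i<\min_iv_i$. Then the Newton system*

$$sd+z\left(F'(z)d+\nu'\right)=t-v,\qquad d\in S,\quad\nu'\in S^\perp\tag{5}$$

*has a unique solution. Moreover, $z^+=z+d$ lies in $\Omega^+$, and $s^+=F(z^+)+\nu+\nu'$ satisfies $\|z^+s^+-t\|_1\le\delta^2$.*

*Proof.* Given a solution, put $f=F'(z)d+\nu'$. Then $d^Tf=Q\ge0$. Dividing (5) by $\sqrt v$ and taking squared norms gives

$$\sum_i\left(\frac{s_i}{z_i}d_i^2+\frac{z_i}{s_i}f_i^2\right)+2Q=\delta^2.\tag{6}$$

With zero right-hand side this forces $d=f=\nu'=0$, so the square system (5) is nonsingular. Also, (6) gives $v_i(d_i/z_i)^2\le\delta^2<v_i$, so $z^+>0$.

Finally, $z^+s^+-t=df+z^+R$. By Lemma 2(ii), its $\ell_1$ norm is at most $\|df\|_1+2Q$, and by (6) this is at most $\delta^2$. ∎

For $N\ge2n$, call $(a,\nu_a)\in\Omega^+\times S^\perp$ an *$N$-anchor* if $s_a=\bar a+\nu_a$ satisfies

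$$as_a\ge\frac{\Delta(a)}N\,e,\qquad a^Ts_a\le3\Delta(a).\tag{7}$$

**PROPOSITION 2.** *Let $(a,\nu_a)$ be an $N$-anchor, $0<\epsilon\le1$, and $\eta=\epsilon K\Delta(a)/4$. Then $O(\sqrt n\log(N/(n\epsilon)))$ Newton steps produce $z\in\Omega^+$ and $\nu\in S^\perp$ such that $s=F(z)+\nu$ satisfies*

$$zs\ge\frac{\eta}{6n}\,e,\qquad z^Ts\le\eta.\tag{8}$$

*Proof.* Start at $z=a$ and $\nu=(K+2)\nu_a$, so that $v^0=(K+2)as_a$. Put

$$h=\frac1{16\sqrt n},\qquad\mu_0=\frac{(K+2)\Delta(a)}N,\qquad\mu^*=\frac{3(K+2)\Delta(a)}{2n}.$$

We define targets $t^k\ge\mu_ke$ in two stages. In the first, $t^k=\max\{v^0,\mu_ke\}$, and $\mu_k$ grows by the factor $1+h$ until it reaches $\mu^*$. By (7), $t^0=v^0$, and the stage ends with $e^Tt^k\le4n\mu_k$. In the second, $t^k$ and $\mu_k$ are both multiplied by $1-h$ until $\mu_k=\eta/(5n)$. The last step of each stage is shortened as needed.

The number of steps is as claimed. In both stages,

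$$\sum_i\frac{(t_i^{k+1}-t_i^k)^2}{t_i^k}\le4nh^2\mu_k=\frac{\mu_k}{64}.$$

Take one Newton step for each target. We show by induction that the products $v^k$ satisfy $\|v^k-t^k\|_1\le\mu_k/8$. This inequality implies $v^k\ge\frac78t^k$, and in particular $s>0$. For the next target it gives

$$\delta^2\le\frac87\left(\frac{\sqrt{\mu_k}}8+\frac{\sqrt{\mu_k}}8\right)^2=\frac{\mu_k}{14}<\min_iv_i^k.$$

Since $\mu_k/14\le\mu_{k+1}/8$, Lemma 3 completes the induction.

At the end, $e^Tv^k\le(4n+\frac18)\mu_k\le\eta$ and $\min_iv_i^k\ge\frac78\mu_k\ge\eta/(6n)$. ∎

## 4. SOLVING THE CLASS $\mathcal G$ IN Õ(√n L) ITERATIONS

Call $(z,\nu)\in\Omega^+\times S^\perp$ *admissible* if $\bar z+\nu>0$. In terms of $\pi$, this says $y+M^T\pi>0$ and $x-\pi>0$. The quantity

$$z^T(\bar z+\nu)=2x^Ty-q^T\pi$$

is a duality gap for the linearization of $\Delta$ at $z$. In the spirit of [15], call an admissible pair *$\epsilon$-stationary* if $z^T(\bar z+\nu)<\epsilon\Delta(z)$. Define

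$$\tau(M,q)=\inf\left\{\frac{z^T(\bar z+\nu)}{\Delta(z)}:\ (z,\nu)\text{ admissible}\right\}\in[0,2].$$

The class $\mathcal G$ of [17] consists of the strictly feasible problems for which no admissible pair has $x^Ty-q^T\pi<0$. Equivalently, it is defined by $\tau(M,q)\ge1$.

Fix $0<\epsilon\le1$. One *phase* of our algorithm starts from an $N$-anchor $(a,\nu_a)$ and proceeds as follows.

1. Set $B=1+\ln(1+4N)$, $K=2B^2+24B/\epsilon$, and $\hat K=K+2B$.
2. Compute $(z,\nu)$ by Proposition 2.
3. Set $\hat z=((K+B)a+Bz)/\hat K$. If $(\hat z,\nu/\hat K)$ is $\epsilon$-stationary, return it and stop.
4. Otherwise, set
$$a^+=\frac{Ka+z}{K+1},\qquad\nu^+=\frac{\nu}{B(K+1)},\qquad N^+=\frac{36nBK}{\epsilon}.$$

**PROPOSITION 3.** *If the phase does not stop, then $(a^+,\nu^+)$ is an $N^+$-anchor and*

$$\Delta(a^+)\le\left(1-\frac{\epsilon}{3K}\right)\Delta(a).$$

*Proof.* Write $\Delta_a=\Delta(a)$, $\Delta_z=\Delta(z)$, $b=\bar a^Tz$, and $s=F(z)+\nu$. Note that $B\ge2$, $K\ge24$, and $(K+1)^2\le\frac32K^2$.

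We first bound the logarithms in $F(z)$. By monotonicity and (8),

$$(K+2)(b-2\Delta_a)=F(a)^T(z-a)\le F(z)^T(z-a)=s^T(z-a)\le\eta.$$

Thus $b\le3\Delta_a$, and $s_a^Tz=s_a^Ta+b-2\Delta_a\le4\Delta_a$. By (7), $z\le4Na$. Hence $0\le\ell\le(B-1)e$, and

$$F(z)\le(K+B)\bar a+B\bar z.\tag{9}$$

Since $s>0$, (9) shows that $(\hat z,\nu/\hat K)$ is admissible. This pair is not $\epsilon$-stationary, so $-\nu^T\hat z\le(2-\epsilon)\hat K\Delta(\hat z)$. On the other hand, $-\nu^T\hat z=-\nu^Tz=z^TF(z)-z^Ts$. Lemma 2(iii) and (8) now give

$$(K+1)b+2\Delta_z-\eta\le(2-\epsilon)\hat K\Delta(\hat z).\tag{10}$$

Let $\beta=B/\hat K$. Using $b\le3\Delta_a$, we have

$$\Delta(\hat z)=(1-\beta)^2\Delta_a+\beta(1-\beta)b+\beta^2\Delta_z\le(1+\beta)\Delta_a+\beta^2\Delta_z.$$

As $\hat K\ge2B^2$, it follows that $\hat K\Delta(\hat z)\le(K+3B)\Delta_a+\frac12\Delta_z$. Substitute this in (10), and use $6B\le\epsilon K/4$ and $\eta=\epsilon K\Delta_a/4$. The result is

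$$Kb+\Delta_z\le\left(2-\frac\epsilon2\right)K\Delta_a.$$

Therefore

$$\Delta(a^+)=\frac{K^2\Delta_a+Kb+\Delta_z}{(K+1)^2}\le\left(1-\frac{\epsilon K}{2(K+1)^2}\right)\Delta_a\le\left(1-\frac\epsilon{3K}\right)\Delta_a.$$

The same formula shows that $\Delta(a^+)\ge\frac23\Delta_a$.

It remains to verify (7) for the new pair. Since $K+B\le BK$, (9) gives $F(z)\le B(K+1)\bar a^+$. Hence $s^+:=\bar a^++\nu^+\ge s/(B(K+1))$. Together with $a^+\ge z/(K+1)$ and (8), this yields

$$a^+s^+\ge\frac{\eta}{6nB(K+1)^2}\,e\ge\frac{\epsilon\Delta_a}{36nBK}\,e\ge\frac{\Delta(a^+)}{N^+}\,e.$$

Finally, $\nu^Ta^+=\nu^Tz=z^Ts-z^TF(z)\le\eta$, so

$$(a^+)^Ts^+\le2\Delta(a^+)+\frac{\eta}{B(K+1)}\le2\Delta(a^+)+\frac{\Delta_a}8\le3\Delta(a^+).\qquad∎$$

**THEOREM 2.** *Let $(M,q)$ be any LCP with $\Omega^+\neq\emptyset$. Let $0<\epsilon\le1$ and $\lambda=\ln(4n/\epsilon)$. In*

$$O\left(\sqrt n\,L\,\frac{\lambda^2}{\epsilon^2}\,\log\frac{2\lambda}\epsilon\right)$$

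*iterations one can find either a solution or an $\epsilon$-stationary pair. Each iteration solves one linear system of order $2n$ and takes $O(n^3)$ operations.*

*Proof.* The pair $(z^0,0)$ is an $N_0$-anchor for $N_0=2n\,2^{4L}$. Run phases from this pair until one of them stops or $\Delta(a)\le2^{-L}$.

Let $N_k,B_k,K_k$ be the parameters of phase $k$. We have $B_0=O(L)$ and $N_{k+1}=O(nB_k^3/\epsilon^2)$. Consequently

$$B_{k+1}\le3\ln B_k+O(\lambda)\le\tfrac12B_k+O(\lambda),$$

so that $B_k\le2^{-k}B_0+O(\lambda)$.

Put $k_0=\lceil\log_2B_0\rceil$. By Proposition 2, phase $k$ takes $O(\sqrt n(B_k+\lambda))$ iterations. The phases with $k\le k_0$ therefore take $O(\sqrt n\,\lambda L)$ iterations in all, and they do not increase the gap.

For $k>k_0$ we have $N_k=O(n\lambda^3/\epsilon^2)$ and $K_k=O(\lambda^2/\epsilon)$. Each such phase takes $O(\sqrt n\log(2\lambda/\epsilon))$ iterations. Since $\Delta(z^0)\le n2^{2L}$, Proposition 3 limits their number to $O(L\lambda^2/\epsilon^2)$. ∎

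**COROLLARY 1.** *Every LCP in $\mathcal G$ can be solved in $O(\sqrt nL\log^2n\log\log n)$ iterations of $O(n^3)$ operations. For any LCP with $\Omega^+\ne\emptyset$, that many iterations give a solution or an admissible pair with $x^Ty-q^T\pi<0$.*

*Proof.* Take $\epsilon=1$. ∎

**COROLLARY 2.** *An LCP with $\Omega^+\ne\emptyset$ and $\tau=\tau(M,q)>0$ can be solved in $O(\sqrt nL\,\tau^{-2}\log^3(8n/\tau))$ iterations, without knowledge of $\tau$.*

*Proof.* Apply Theorem 2 with $\epsilon=1,\frac12,\frac14,\dots$ until a solution is found. No $\epsilon$-stationary pair exists once $\epsilon\le\tau$, and the costs sum geometrically. ∎

## 5. WHICH PROBLEMS BELONG TO $\mathcal G$

Ye and Pardalos listed several subclasses of $\mathcal G$, but left its structure and its recognition open. We give an exact description and show that recognition is hard.

Two facts will be used. First, by the theorem of Frank and Wolfe [6], a quadratic function bounded below on a nonempty polyhedron attains its infimum there. Second, taking convex combinations with $(z^0,0)$ and passing to the limit shows that

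$$z^T(\bar z+\nu)\ge\tau\Delta(z)\qquad\text{whenever } z\in\Omega,\ \nu\in S^\perp,\ \bar z+\nu\ge0.\tag{11}$$

**PROPOSITION 4.** *A strictly feasible LCP belongs to $\mathcal G$ if and only if, for every $(x,y)\in\Omega$, some solution $(x^*,y^*)$ satisfies $(x-x^*)^T(y-y^*)\ge0$.*

*Proof.* For a solution $z^*$, the inequality says $\bar z^Tz^*\le\Delta(z)$. If it holds and $(z,\nu)$ is admissible, then $0\le(\bar z+\nu)^Tz^*\le\Delta(z)+\nu^Tz$. Hence $\tau\ge1$.

Conversely, let $\tau\ge1$. Linear programming duality and (11) give, for every $p\in\Omega$,

$$\min_{z\in\Omega}\bar p^Tz=\max\{-\nu^Tp:\ \nu\in S^\perp,\ \bar p+\nu\ge0\}\le\Delta(p).$$

Fix $a\in\Omega$ and $0<t<1$. Choose $z\in\Omega$ to minimize $\Delta(p)$, where $p=(1-t)a+tz$. By first-order optimality, $z$ attains the minimum displayed above, so $\bar p^Tz\le\Delta(p)$. Expanding both sides gives

$$(1-t)^2\,\bar a^Tz+t(2-t)\Delta(z)\le(1-t)^2\Delta(a).$$

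Letting $t\to1$, we see that $\Delta$ has infimum zero on the polyhedron $\{z\in\Omega:\bar a^Tz\le\Delta(a)\}$. A point attaining this infimum is the required solution. ∎

The solution in Proposition 4 may depend on $(x,y)$. The criterion is unchanged when $x_j$ and $y_j$ are exchanged, so it is preserved by principal pivots.

For example, the criterion holds if $M=M_1+M_2$, where $M_1$ is positive semidefinite, $M_2$ is copositive, and some solution has $(M_2+M_2^T)x^*=0$. It thus holds for $M=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ and $q=e$. This matrix has negative determinant, so the bounds of [5, 9, 12] do not cover $\mathcal G$.

**PROPOSITION 5.** *Let $M$ be symmetric. If $M$ is copositive, then $\tau(M,e)\ge1$. Otherwise $\tau(M,e)=0$. Hence deciding membership in $\mathcal G$ is coNP-hard.*

*Proof.* The problem $(M,e)$ is strictly feasible. If $M$ is copositive, apply Proposition 4 with $x^*=0$.

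Otherwise, the minimum of $x^TMx$ on the unit simplex is negative. By the optimality conditions, a positive multiple $x'$ of a minimizer satisfies $y'=Mx'+e\ge0$ and $(x')^Ty'=0$. Take $z=\frac12(x',y'+e)\in\Omega$ and $\pi=x'/2$. Then $\bar z+\nu=(y',0)$, so $z^T(\bar z+\nu)=0$, whereas $\Delta(z)=e^Tx'/4>0$. By (11), $\tau=0$.

The last assertion follows because testing copositivity of a symmetric integer matrix is coNP-complete (Murty and Kabadi [13]). ∎

## 6. CONCLUDING REMARKS

With ordinary linear algebra, the work needed on $\mathcal G$ falls from $O(n^5L)$ to $O(n^{3.5}L\log^2n\log\log n)$ operations. The factor $\log^2n$ comes from the range of the logarithm in (4), through the requirement $K\ge2B^2$. We do not know whether $O(\sqrt nL)$ iterations suffice.

Both theorems concern new algorithms and say nothing further about the algorithm of [10]. We have not studied the precision needed to run them in finite arithmetic. Their bounds remain polynomial in $1/\gamma$ or $1/\tau$, so they do not settle the complexity of the general P-matrix LCP.

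## REFERENCES

1. I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.
2. E. D. Andersen and Y. Ye, On a homogeneous algorithm for the monotone complementarity problem, *Math. Programming* 84:375–399 (1999).
3. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Math. Programming* 163:359–368 (2017).
4. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions, in *Proceedings of the 34th International Conference on Machine Learning*, 2017.
5. M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.
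6. M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* 3:95–110 (1956).
7. O. Hinder, Cutting plane methods can be extended into nonconvex optimization, arXiv:1805.08370, 2018.
8. B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.* 62:197–231 (1996).
9. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.
10. M. Kojima, N. Megiddo, and Y. Ye, An interior point potential reduction algorithm for the linear complementarity problem, *Math. Programming* 54:267–279 (1992).
11. M. Kojima, S. Mizuno, and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Programming* 44:1–26 (1989).
12. H. Ma, L. A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.
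13. K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Programming* 39:117–129 (1987).
14. F. A. Potra and Y. Ye, Interior-point methods for nonlinear complementarity problems, *J. Optim. Theory Appl.* 88:617–642 (1996).
15. Y. Ye, A fully polynomial-time approximation algorithm for computing a stationary point of the general linear complementarity problem, *Math. Oper. Res.* 18:334–345 (1993).
16. Y. Ye, On the complexity of approximating a KKT point of quadratic programming, *Math. Programming* 80:195–211 (1998).
17. Y. Ye and P. M. Pardalos, A class of linear complementarity problems solvable in polynomial time, *Linear Algebra Appl.* 152:3–17 (1991).
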